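# The Optimal Causal Tracking Error in a Moving-Deadband PDE Model of TCL Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best accuracy that a causal controller can guarantee in the Fokker–Planck model of thermostatically controlled loads (TCLs) of Zheng, Zhu and Li, in which the control both moves the deadband and enters the drift. The error in their weighted power output is measured through the mean temperature of the loads in ON-state, and references take values in an interval longer than four deadband widths. For populations with no switching, or with forced switching at given rates, the smallest worst-case ultimate error is exactly one quarter of the deadband width. It is attained by linearizing a redefined output, and the resulting closed loop is globally well-posed. The lower bound holds for all bounded switching flows that keep the ON-density nonnegative and its mass away from zero. Without switching, and for references of rate at most $V$, the optimal error is below the quarter by an amount of exact order $1/V$ as $V\to\infty$. If the ambient temperature is also constant, it is of exact order $V$ as $V\to0$.

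## 1 Introduction

Large populations of air conditioners, refrigerators and other thermostatically controlled loads (TCLs) can provide demand response by shifting their temperature deadbands. Their aggregate behavior is commonly described by two coupled Fokker–Planck equations, introduced in [4] and adapted to set-point control in [5].

One line of work designs the controller directly on these partial differential equations (PDEs) by input-output linearization. A weighted power output on a fixed temperature range is treated in [2]. The design is extended to a moving deadband in [1], where it is asserted that the closed loop has a global solution for every smooth reference, and that the error tends to zero when the switching flows vanish. The later work [3] uses other boundary conditions and another output. These papers analyze particular control laws. We ask instead what accuracy any causal law can achieve in the model of [1].

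Such limits are classical for systems with unstable zero dynamics. Undershoot bounds are given in [6], and the least $L^2$ tracking error for a class of finite dimensional nonlinear systems is identified in [7]. On the PDE side, global existence for a Fokker–Planck equation on a fixed interval with a prescribed first moment is proved in [10]. Equations whose drift is given by a boundary value of the density may blow up when that drift is attractive [11, 12], but not when it is repulsive [13]. These results concern a fixed feedback or an exactly imposed constraint. We know of no earlier bound valid for all causal controllers in the model of [1].

We consider references with values in an interval longer than four deadband widths, and obtain the following results.

- With no switching, or with forced switching at given rates, the optimal worst-case ultimate error in the mean ON-temperature is exactly $\Delta x/4$, where $\Delta x$ is the deadband width. An explicit feedback attains it.
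- The lower bound holds for any bounded switching flows, in the domain or on the boundaries, that keep the ON-density nonnegative and its mass away from zero. It allows controls of any size and full knowledge of the plant.
- Without switching, we find the exact order of the correction to $\Delta x/4$ for fast references of limited rate. With constant ambient temperature, we also find the exact order of the error for slow references.

In particular, the asymptotic tracking asserted in [1] cannot be achieved by any causal controller. This limit belongs to the model of [1], where the motion of the deadband enters the equations twice. Section 6 shows that it disappears if the motion enters once.

The lower bounds use a ramp that reverses at a time chosen from the response of the controller. Repeating a bad episode to bound an ultimate error is a known device; see, e.g., [16]. The design uses output redefinition, a standard remedy for unstable zero dynamics [8, 9]. The refined upper bound rests on an estimate for the product of the two boundary densities, which we prove by doubling the space variable in the manner of [14].

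Section 2 presents the model and the tracking problem, and Section 3 gives the control design. Well-posedness and the performance limits are established in Section 4. Section 5 evaluates the bounds on a benchmark, and Section 6 contains concluding remarks. The longer proofs are given in the appendices.

## 2 Aggregate model and tracking problem

### 2.1 PDE model in the normalized frame

Let $[\underline x(t),\underline x(t)+\Delta x]$ be the deadband, and put
$$z=\frac{x-\underline x}{\Delta x},\qquad s=\frac{\underline x}{\Delta x},\qquad u=\dot s .$$
Let $R$, $C$, $P$ and $x_e$ be the thermal resistance, capacitance, power and ambient temperature. Set $\gamma=1/(RC)$ and
$$\alpha_j(z,t)=\gamma\big(c_j(t)-s(t)-z\big),\qquad c_j=\frac{x_e-jRP}{\Delta x},\qquad j=0,1 .$$
The densities $w$ and $v$ of the loads in ON- and OFF-state satisfy [1, Section 2.3]
$$w_t=\big(\beta w_z-(\alpha_1-2u)w\big)_z+\delta,\qquad v_t=\big(\beta v_z-(\alpha_0-2u)v\big)_z-\delta \tag{1}$$
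for $0<z<1$. Here $\beta$ is the diffusivity divided by $(\Delta x)^2$. The quantity $\beta w_z-(\alpha_1-2u)w$ equals $\underline\sigma(t)$ at $z=0$ and $\overline\sigma(t)$ at $z=1$, and the corresponding quantity for $v$ takes the opposite values. The terms $\delta,\underline\sigma,\overline\sigma$ are the switching flows. The factor 2 arises because [1] subtracts the control from the drift and also moves the domain.

Solutions are weak solutions in $C([0,T];L^2)\cap L^2(0,T;H^1)$, and $\|\cdot\|_p$ denotes the norm of $L^p(0,1)$. Let
$$m(t)=\int_0^1 w\,dz,\qquad \mu(t)=\frac1{m(t)}\int_0^1 zw\,dz .$$
The following assumptions are in force throughout.

**(A1)** $\beta,\gamma>0$, and $x_e$ is bounded and continuous. The initial densities $w^0,v^0\in C([0,1])$ are nonnegative and scaled so that $m(0)=1$. The value $s(0)$ is arbitrary.

**(A2)** The normalized references take values in a compact interval $I$ of length greater than 4.

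We distinguish three settings for the switching.

**(S0)** $\delta=0$ and $\underline\sigma=\overline\sigma=0$.

**(S1)** $\underline\sigma=\overline\sigma=0$ and $\delta=\rho_0(z)v-\rho_1(z)w$, with continuous rates $\rho_0>0$ and $\rho_1\ge0$ on $[0,1]$.

**(S2)** The flows are prescribed or state-dependent, and the trajectory up to time $t$ is determined by the control up to time $t$. There are constants $m_0>0$ and $\nu\ge0$ such that all trajectories under consideration satisfy
$$w\ge0,\qquad m\ge m_0,\qquad |\underline\sigma|+|\overline\sigma|+\|\delta\|_1\le\nu m_0 .$$

Under (S0), condition (S2) holds for every control, with $\nu=0$. It also holds for every control under (S1), with constants independent of the control. Indeed, the system is then cooperative, so $w,v\ge0$. The total mass $N$ is conserved, and $\dot m\ge(\min\rho_0)(N-m)-(\max\rho_1)m$.

### 2.2 Causal controllers and their performance

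The output of [1] is the weighted power $y=\frac P\eta\int(ax+b)w\,dx$, where $\eta$ is the load efficiency and $a\ne0$. As in [1, Section 5], write $ax+b=a(x-x_p)$ with a set-point $x_p(t)$, and take the desired output $y_d=0$. If $N_{\rm on}$ is the number of loads in ON-state, then
$$y-y_d=\frac{aP}{\eta}N_{\rm on}\,\Delta x\;e,\qquad e:=s+\mu-r,\qquad r:=\frac{x_p}{\Delta x}. \tag{2}$$
Thus $e$ is the error in the mean ON-temperature, measured in deadband widths. Under (S0), any other $y_d$ can be absorbed into $r$.

For $0<V\le\infty$, let $\mathcal R_V$ be the set of $C^2$ functions $r:[0,\infty)\to I$ with $|\dot r|\le V$.

**Definition 1.** A *causal controller* on $\mathcal R_V$ is a map $\mathcal K:r\mapsto u\in L^\infty_{\rm loc}$ such that references that agree on $[0,t]$ produce controls that agree a.e. on $[0,t]$. Its worst-case ultimate error is
$$J_V(\mathcal K)=\sup_{r\in\mathcal R_V}\ \limsup_{t\to\infty}|e(t)| .$$
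Under (S0) or (S1), we put $\mathcal E(V)=\inf_{\mathcal K}J_V(\mathcal K)$.

Since the plant is deterministic, this definition covers every well-posed static or dynamic state feedback, including those that use $\dot r$ and $\ddot r$. The function $\mathcal E$ is nondecreasing. We will use the drift bound
$$A=\gamma\sup\{|c_1(t)-\xi| : t\ge0,\ \operatorname{dist}(\xi,I)\le5/4\}.$$

### 2.3 Equivalent stochastic description

Let $B$ be a standard Brownian motion, and consider the reflected diffusion in $[0,1]$ given by
$$dZ=\big(\alpha_1(Z,t)-2u\big)dt+\sqrt{2\beta}\,dB+d\ell_0-d\ell_1 . \tag{3}$$
Here $\ell_i$ is continuous and nondecreasing, and increases only when $Z=i$. The drift is locally bounded in time and Lipschitz in $Z$, so (3) has a unique strong solution [15]. Initial values are always independent of the later increments of $B$.

**Proposition 1.** *Assume (S2), and start (3) at time $t'$ with density $w(\cdot,t')/m(t')$. Then $|\mu(t)-\mathbb EZ(t)|\le\nu(t-t')$ for $t\ge t'$.*

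**Proof.** Let $\widetilde w$ solve the $w$-equation with the same control, no switching, and $\widetilde w(\cdot,t')=w(\cdot,t')$. This is the forward equation of (3), so $Z(t)$ has density $\widetilde w/m(t')$. Its solution operator is an $L^1$-contraction, and Duhamel's formula gives $\|w-\widetilde w\|_1\le\nu m_0(t-t')$. The claim follows from
$$m\,(\mu-\mathbb EZ)=\int_0^1(z-\mathbb EZ)(w-\widetilde w)\,dz .\qquad\square$$

## 3 Tracking control design with a redefined output

Equation (3) shows where the difficulty lies. A fast rise of $s$ gathers the loads at $z=0$. If $s$ then falls quickly, the normalized temperature $s+Z$ keeps rising until the loads reach $z=1$. By then $s$ has fallen by $1/2$ and $s+Z$ has risen by $1/2$. The design below places this swing symmetrically about the reference.

Assume (S0) or (S1). Choose $k_0>0$ and $\theta\in C^1([0,\infty);(0,\frac12))$, and define
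$$e_\theta=s+\tfrac12+\theta\big(\mu-\tfrac12\big)-r,\qquad\text{so that}\qquad e=e_\theta+(1-\theta)\big(\mu-\tfrac12\big). \tag{4}$$
The output of [1] corresponds to $\theta=1$. Testing (1) with $1$ and $z$ gives
$$\dot\mu=\beta D+\alpha_1(\mu,t)-2u+\Gamma,\qquad D=\frac{w(0,t)-w(1,t)}m,\qquad \Gamma=\frac1m\int_0^1(z-\mu)\delta\,dz .$$
Hence the feedback
$$u=-\frac{\theta}{1-2\theta}\,(\beta D+g),\qquad g=\alpha_1(\mu,t)+\Gamma+\frac{\dot\theta(\mu-\frac12)-\dot r+k_0e_\theta}{\theta} \tag{5}$$
yields $\dot e_\theta=-k_0e_\theta$. Because $\theta<\frac12$, the term in $D$ drives the loads away from the boundary with the larger density. For $\theta=1$ it drives them toward that boundary.

## 4 Well-posedness and performance limits

### 4.1 Well-posedness of the closed loop

The following result is proved in Appendix A.

**Theorem 1.** *Assume (S0) or (S1). For every $r\in\mathcal R_\infty$, the closed-loop system (1), (5) has a unique global solution with $w,v$ continuous on $[0,1]\times[0,\infty)$. The densities are nonnegative, (5) defines a causal controller, and*
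$$|e(t)|\le\frac{1-\theta(t)}2+|e_\theta(0)|\,\mathrm e^{-k_0t},\qquad t\ge0 .$$

### 4.2 Lower bound for all causal controllers

We first construct the reference that is used in both of our lower bounds.

**Proposition 2.** *Let $V<\infty$, and let $\mathcal K$ be a causal controller on $\mathcal R_V$ whose trajectories satisfy (S2). Suppose that $J_V(\mathcal K)<E\le\frac14$. For any $h\in(0,\frac12]$ and $H,\varepsilon>0$, there are a reference $r\in\mathcal R_V$ and times $H<t_*<t_0<t_1$ such that, with $\tau=t_1-t_0$:*

*(i) $t_0-t_*\le4/V$, and $|\alpha_1|\le A$ on $[0,1]\times[t_*-H,t_1]$;*

*(ii) $s\le s(t_0)$ on $[t_*-H,t_0]$, and*
$$2\big(s(t_0)-s(t)\big)\ge V(t_0-t)\ \text{ for }t\in[t_*,t_0],\qquad 2\big(s(t_0)-s(t_*)\big)\ge1+V(t_0-t_*);$$

*(iii) $s\ge s(t_1)=s(t_0)-h$ on $[t_0,t_1]$;*

*(iv) $\mu(t_1)-\mu(t_0)-h+V\tau\le2E+\varepsilon$.*

**Proof. Step 1.** We claim that there are $\bar r\in\mathcal R_V$ and $T>0$ such that every $r\in\mathcal R_V$ agreeing with $\bar r$ on $[0,T]$ gives $|e(t)|<E$ for all $t\ge T$.

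Suppose not, and start from any pair $(r_1,T_1)$. Given $(r_n,T_n)$, choose $r_{n+1}$ that agrees with $r_n$ on $[0,T_n]$ and gives $|e(t'_n)|\ge E$ at some $t'_n\ge T_n$. Put $T_{n+1}=t'_n+1$. The pointwise limit of the $r_n$ belongs to $\mathcal R_V$. By causality it gives $|e(t'_n)|\ge E$ for all $n$, which contradicts $J_V(\mathcal K)<E$.

From now on we use only references that agree with $\bar r$ on $[0,T]$. Since $0\le\mu\le1$, they satisfy
$$r-\tfrac54<s<r+\tfrac14\qquad\text{for }t\ge T. \tag{6}$$
In particular, $|\alpha_1|\le A$ for $t\ge T$.

**Step 2.** By (A2), there is $r_*$ such that $[r_*,r_*+4]$ lies in the interior of $I$. After time $T$, bring $\bar r$ to rest by a smooth slowing of time. Then continue it within $\mathcal R_V$ so that, for some $t_*>T+H$,
$$r\le r_*\ \text{ on }[t_*-H,t_*],\qquad r(t)=r_*+V(t-t_*)\ \text{ on }[t_*,t_*+4/V].$$
By (6), the function $s(t)-r_*-\frac34-\frac V2(t-t_*)$ is less than $-\frac12$ at $t_*$ and positive at $t_*+4/V$. Let $t_0$ be its first zero after $t_*$. Then $s(t_0)>r_*+\frac34$, whereas $s<r_*+\frac14$ on $[t_*-H,t_*]$. This proves (i) and (ii).

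**Step 3.** Keep the reference on $[0,t_0]$. After $t_0$, turn it smoothly within a short time and let it descend at rate $V$ until it reaches $r_*$, at a time $t_2$. Then bring it to rest inside $I$. If the turn is short enough, the new reference belongs to $\mathcal R_V$ and
$$r(t)\le r(t_0)-V(t-t_0)+\varepsilon\qquad\text{on }[t_0,t_2].$$
By causality, the trajectory on $[0,t_0]$ is unchanged. By (6), $s(t_2)<r_*+\frac14<s(t_0)-h$. Let $t_1\in(t_0,t_2)$ be the first time after $t_0$ at which $s=s(t_0)-h$. This gives (iii), and (iv) follows from $e(t_1)-e(t_0)<2E$. $\square$

**Theorem 2.** *Let $\mathcal K$ be a causal controller on $\mathcal R_V$ whose trajectories satisfy (S2). If $A+\nu<V<\infty$, then*
$$J_V(\mathcal K)\ \ge\ \frac14-\frac{(1+1/\pi)\beta+4\nu}{2(V-A-\nu)} . \tag{7}$$

**Proof.** We may assume $J_V(\mathcal K)<\frac14$. Take $E\in(J_V(\mathcal K),\frac14]$ and apply Proposition 2 with $h=\frac12$. The times $t_*,t_0,t_1$ are deterministic.

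Start (3) at $t_*$ as in Proposition 1. Let $t'$ be the last time in $[t_*,t_0]$ at which $Z=0$, and put $t'=t_*$ if there is none. Since $\ell_0$ is constant on $[t',t_0]$,
$$Z(t_0)\le Z(t')-2\big(s(t_0)-s(t')\big)+A(t_0-t')+\sqrt{2\beta}\,\big(B(t_0)-B(t')\big).$$
In both cases, (ii) bounds the sum of the first two terms by $-V(t_0-t')$. Reversing time and using
$$\mathbb E\sup_{t\ge0}\big(\sqrt{2\beta}\,B(t)-\lambda t\big)=\beta/\lambda\qquad(\lambda>0),$$
we obtain from Proposition 1 and (i) that
$$\mu(t_0)\le\frac\beta{V-A}+\frac{4\nu}V . \tag{8}$$

Now restart (3) at $t_0$ as in Proposition 1. Let $t''$ be the last time in $[t_0,t_1]$ at which $Z=1$, and put $t''=t_0$ if there is none. Then
$$1-Z(t_1)\le\big(1-Z(t'')\big)+2\big(s(t_1)-s(t'')\big)+A\tau-\sqrt{2\beta}\,\big(B(t_1)-B(t'')\big).$$
By (iii) with $h=\frac12$, the sum of the first two terms is nonpositive in both cases. Since $\mathbb E\max_{[0,\tau]}B=\sqrt{2\tau/\pi}$,
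$$\mu(t_1)\ge1-(A+\nu)\tau-2\sqrt{\beta\tau/\pi}. \tag{9}$$

Put $\lambda=V-A-\nu$. Inserting (8) and (9) into (iv) gives
$$2E+\varepsilon\ \ge\ \frac12-\frac{\beta+4\nu}\lambda+\lambda\tau-2\sqrt{\beta\tau/\pi}\ \ge\ \frac12-\frac{\beta+4\nu}\lambda-\frac\beta{\pi\lambda}.$$
Let $\varepsilon\to0$ and $E\downarrow J_V(\mathcal K)$. $\square$

Theorems 1 and 2 together give the optimal error.

**Theorem 3.** *Under (S0) or (S1),*
$$\mathcal E(\infty)=\lim_{V\to\infty}\mathcal E(V)=\frac14 .$$
*The value $\mathcal E(\infty)$ is attained by (5) whenever $\theta(t)\to\frac12$.*

**Proof.** Theorem 1 gives $\mathcal E(V)\le\mathcal E(\infty)\le\frac14$. The constant $\nu$ does not depend on the controller, so Theorem 2 gives $\liminf_{V\to\infty}\mathcal E(V)\ge\frac14$. $\square$

The optimal value does not depend on the diffusivity, the thermal parameters, the switching rates or the initial state. The gain in (5) grows without bound as $\theta\to\frac12$. A constant $\theta$ keeps it finite and guarantees the ultimate error $(1-\theta)/2$.

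Theorem 2 also holds if all references must share a prescribed initial segment, since Step 1 above can start from that segment. Compatibility conditions at $t=0$ therefore do not affect it. The feedback of [1] is causal, so Theorems 1 and 3 of [1], which together give $e\to0$ under (S0), cannot both hold for all references. The existence proof in [1] has a gap in its Step 2, where a uniform pointwise bound is inferred from a uniform $L^1$ bound.

### 4.3 References with a limited rate

To go below $\frac14$ when $V$ is finite, we must keep $\mu$ away from $0$ and $1$. The feedback (5) reacts only to the difference of the two boundary densities. The next result shows that this is enough, because no control can make both of them large.

**Proposition 3.** *Assume (S0), and put $K=\|w^0\|_\infty\ge1$. For every continuous control,*
$$w(0,t)\,w(1,t)\le K^2,\qquad t\ge0 .$$

**Proof.** Fix $T>0$ and write the drift as $q(z,t)=\alpha_1-2u=q_0(t)-\gamma z$. By the integral equation (10) of Appendix A, the solution depends continuously on $q_0$ in the uniform norm. We may therefore assume that $q_0$ is smooth.

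Let $F(z,t)=\int_0^zw$. Both $F$ and $1-F$ solve $f_t=\beta f_{zz}-qf_z$. For $0\le z\le z'\le1$, put
$$\phi=\sqrt{F(z,t)},\qquad \psi=\sqrt{1-F(z',t)},\qquad \Phi=\phi\psi-\tfrac K2(1-z'+z)-\varepsilon t .$$
At $t=0$ we have $\phi\psi\le K\sqrt{z(1-z')}$, so $\Phi\le0$. Also $\Phi\le0$ when $z=0$ or $z'=1$, and when $z=z'$, where $\phi\psi\le\frac12$.

Suppose that $\Phi$ has a positive maximum for $t\le T$. At that point $0<z<z'<1$, $t>0$ and $\phi\psi>0$. The first-order conditions read $\phi_z\psi=K/2=-\phi\psi_{z'}$. They imply
$$\frac{\psi\phi_z^2}\phi+\frac{\phi\psi_{z'}^2}\psi=\frac{K^2}{2\phi\psi}=-2\phi_z\psi_{z'} .$$
We have $\phi_t=\beta(\phi_{zz}+\phi_z^2/\phi)-q\phi_z$, and $\psi$ satisfies the same equation in $z'$. Hence, at the maximum,
$$(\phi\psi)_t=\beta(\partial_z-\partial_{z'})^2(\phi\psi)-\tfrac K2\gamma(z'-z)\le0 .$$
This contradicts $\Phi_t\ge0$. Letting $\varepsilon\to0$, we get
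$$F(z,t)\big(1-F(z',t)\big)\le\tfrac{K^2}4(1-z'+z)^2 .$$
Take $z'=1-z$, divide by $z^2$, and let $z\to0$. $\square$

The following theorem is proved in Appendices B and C.

**Theorem 4.** *Assume (S0).*

*(i) As $V\to\infty$,*
$$\frac14-\frac{(1+1/\pi)\beta}{2V}-O(V^{-2})\ \le\ \mathcal E(V)\ \le\ \frac14-\frac\beta{8V}+O(V^{-2}).$$
*The upper bound is achieved by (5) with $\theta(t)=\frac12-\frac1{4(1+t)}$, which does not require knowledge of $V$.*

*(ii) If $x_e$ is constant, there is $M\ge1$, independent of $V$, such that*
$$M^{-1}\min\{V,1\}\le\mathcal E(V)\le M\min\{V,1\}\qquad\text{for all }V>0 .$$

By (ii), no restriction on the rate of the reference restores asymptotic tracking.

## 5 Benchmark evaluation

We evaluate (7) under (S0) with the parameters of [1, Table 1]. These are $R=2$ °C/kW, nominal $C=10$ kWh/°C, $P=14$ kW, $x_e\in[28,32]$ °C, diffusivity $0.1$ °C²/h and $\Delta x=0.5$ °C. Let the set-point range over $[18.5,21.5]$ °C. Then $I=[37,43]$ and, in units of h⁻¹, $\beta=0.4$, $\gamma=0.05$ and $A\le2.2125$. The entries below are values of the proved bound, rounded down.

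| Largest set-point rate [°C/h] | $V$ [h⁻¹] | Lower bound on $\Delta x\,\mathcal E(V)$ [°C] |
|---|---|---|
| 2 | 4 | 0.051 |
| 3 | 6 | 0.090 |
| 5 | 10 | 0.108 |
| 10 | 20 | 0.117 |
| unrestricted | $\infty$ | 0.125 (exact) |

The feedback (5) with $\theta\to\frac12$ guarantees an ultimate error of at most $0.125$ °C in every row. At 5 °C/h, no causal controller can improve on this guarantee by more than 14%.

## 6 Concluding remarks

In the model of [1], with no switching or with forced switching at given rates, the optimal causal tracking error is one quarter of the deadband width when references may range over more than four widths.

The obstruction comes from the factor 2 in (1). Suppose that $2u$ is replaced by $u$, so that the motion of the deadband is counted once. Then (5), with $1-2\theta$ replaced by $1-\theta$, is defined for all $\theta\in(0,1)$, and the proof of Theorem 1 carries over. Letting $\theta(t)\to1$ gives $e\to0$. The way the deadband motion is modeled thus decides whether this output can be tracked asymptotically.

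We have not determined the exact constants in Theorem 4, or the optimal error when references range over at most four widths. For nonzero boundary flows we have proved only the lower bound.

## Appendix A. Proof of Theorem 1

**Step 1: Local solution.** Let $\mathcal N(t,z,\xi)$ be the Neumann heat kernel of $\beta\partial_z^2$ on $(0,1)$. Put $S(t)f=\int_0^1\mathcal Nf\,d\xi$ and $S_1(t)f=\int_0^1\mathcal N_\xi f\,d\xi$. Then $\|S(t)f\|_\infty\le\|f\|_\infty$ and $\|S_1(t)f\|_\infty\le M_0t^{-1/2}\|f\|_\infty$. The $w$-equation takes the form
$$w(t)=S(t)w^0+\int_0^tS_1(t-t')\big[(\alpha_1-2u)w\big](t')\,dt'+\int_0^tS(t-t')\delta(t')\,dt' , \tag{10}$$
and likewise for $v$. Also $s(t)=s(0)+\int_0^tu$.

On the set $\{m>0\}$, the feedback (5) is continuous in time and locally Lipschitz in $(w,v,s)\in C([0,1])^2\times\mathbb R$. The contraction principle gives a unique maximal solution on an interval $[0,T^*)$. If $T^*<\infty$, then $\|w\|_\infty+\|v\|_\infty+|s|+1/m$ is unbounded. Uniqueness implies causality.

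For the resulting continuous control, $(w,v)$ is the weak solution of the linear system (1). Thus $w,v\ge0$, $m_0\le m\le N$ and $0\le\mu\le1$. The error estimate now follows from (4) and $\dot e_\theta=-k_0e_\theta$.

**Step 2: An $L^3$ bound for the control.** Suppose that $T^*<\infty$. By Step 1, the quantities $s$, $\alpha_j$, $g$ and $\|\delta\|_1$ are bounded on $[0,T^*)$. Moreover, $\theta/(1-2\theta)$ lies between two positive constants there. Testing (1) with $w$ gives
$$\frac12\frac d{dt}\|w\|_2^2=-\beta\|w_z\|_2^2+\int_0^1(\alpha_1ww_z+\delta w)\,dz-\frac{\theta m}{1-2\theta}(\beta D+g)D\,\big(w(0,t)+w(1,t)\big).$$
We use the inequalities
$$(\beta D+g)D\ge\frac\beta2D^2-\frac{g^2}{2\beta},\qquad w(0,t)+w(1,t)\ge m|D|,\qquad \|w\|_\infty\le m+\|w_z\|_2 .$$
Together with Young's inequality, they give constants $M_1,M_2>0$ such that
$$\frac d{dt}\|w\|_2^2+M_1|D|^3\le M_2\big(1+\|w\|_2^2\big).$$
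By Gronwall's inequality, $D\in L^3(0,T^*)$. Hence $u\in L^3(0,T^*)$.

**Step 3: Continuation.** Fix $T_1<T^*$, and let $U(t)$ be the maximum of $\|w\|_\infty+\|v\|_\infty$ over $[T_1,t]$. Restart (10) and its counterpart for $v$ at $T_1$. Hölder's inequality gives
$$U(t)\le U(T_1)+M_3(T^*-T_1)^{1/6}\,\big\|1+|u|\big\|_{L^3(0,T^*)}\,U(t),$$
with $M_3$ independent of $T_1$. For $T_1$ close to $T^*$, the last term can be absorbed, so $U$ is bounded. This contradicts $T^*<\infty$. $\square$

## Appendix B. Proof of Theorem 4(i)

The lower bound is (7) with $\nu=0$. For the upper bound, fix $r\in\mathcal R_V$ and use (5) with the stated $\theta$. Under (S0), $m=1$ and $\Gamma=0$.

By (4), $|s+z-r|\le\frac34+|e_\theta|$ for $z\in[0,1]$. Since $e_\theta\to0$, $\dot\theta\to0$ and $\theta\to\frac12$, we have for all large $t$
$$|\alpha_1|\le A,\qquad |g|\le G:=2V+A+1 .$$
Put $L=K+G/\beta>1$, $p=(w-L)^+$ and $\Psi=\frac12p^2+Lp$. Then $wp_z=\Psi_z$, and testing (1) with $p$ gives
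$$\frac12\frac d{dt}\|p\|_2^2=-\beta\|p_z\|_2^2+\int_0^1\alpha_1wp_z\,dz+2u\big(\Psi(0,t)-\Psi(1,t)\big). \tag{11}$$

The last term is nonpositive for large $t$. If $w(0,t)>L$, Proposition 3 gives $w(1,t)<K$. Then $\Psi(1,t)=0$ and $\beta D>G$, so $u<0$ by (5). The case $w(1,t)>L$ is symmetric. In the remaining case the term vanishes.

The set $\{w>L\}$ has measure at most $1/L<1$, so $p$ vanishes somewhere. Hence
$$\|p\|_\infty\le L^{-1/2}\|p_z\|_2,\qquad \|p\|_2\le L^{-1}\|p_z\|_2,\qquad \|w\|_2^2\le\|w\|_\infty\le L+\|p_z\|_2 .$$
Below, $M_4$, $M_5$ and $M_6$ depend only on $A$ and $\beta$. By Young's inequality, the integral in (11) is at most
$$\frac\beta4\|p_z\|_2^2+\frac{A^2}\beta\|w\|_2^2\le\frac\beta2\|p_z\|_2^2+M_4L .$$
Therefore
$$\frac d{dt}\|p\|_2^2\le-\beta L^2\|p\|_2^2+2M_4L .$$
For all large $t$ it follows that $\|p\|_2^2\le M_5/L$, and thus $\|p\|_1\le L^{-1/2}\|p\|_2\le M_6/L$.

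Consequently $F(z,t)=\int_0^zw\le Lz+M_6/L$, and
$$\mu=\int_0^1(1-F)\,dz\ \ge\ \int_0^{1/L}\Big(1-Lz-\frac{M_6}L\Big)dz=\frac1{2L}-\frac{M_6}{L^2}.$$
The same bound holds for $1-\mu$. By (4),
$$\limsup_{t\to\infty}|e(t)|\le\frac14-\frac1{4L}+\frac{M_6}{2L^2}.$$
The right-hand side does not depend on $r$, and $L=2V/\beta+O(1)$. $\square$

## Appendix C. Proof of Theorem 4(ii)

Here $c_1$ is constant and $\nu=0$, so $\mu=\mathbb EZ$. When $s\equiv\xi$, the process (3) has the stationary density
$$w^*_\xi(z)\ \propto\ \exp\Big(-\frac{\gamma(z+\xi-c_1)^2}{2\beta}\Big),\qquad\text{which satisfies}\quad \beta(w_\xi^*)'=\alpha_1w_\xi^* .$$
Denote its mean by $\mu^*(\xi)$. We compare $Z$ with the corresponding stationary process $Z^*$, driven by the same Brownian motion. The reflection terms push $Z^*-Z$ upward only when $Z^*=0$ or $Z=1$, hence only when $Z^*\le Z$. Likewise, they push it downward only when $Z^*\ge Z$.

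Since $\mathcal E$ is nondecreasing and at most $\frac14$, it suffices to consider $V\le1$.

**Step 1: Upper bound.** Let $Y(\xi)=\xi+\mu^*(\xi)$. Differentiating, and then integrating $(z-\mu^*)(w_\xi^*)'$ by parts, we find
$$Y'(\xi)=1-\frac\gamma\beta\int_0^1(z-\mu^*)^2w_\xi^*\,dz=\mu^*w_\xi^*(0)+(1-\mu^*)w_\xi^*(1)>0 .$$
Thus $Y$ is a smooth diffeomorphism of $\mathbb R$. Use the causal controller defined by
$$s(t)=Y^{-1}(r(t))+\mathrm e^{-t}\big(s(0)-Y^{-1}(r(0))\big).$$
There is $M_7$, independent of $r$ and $V$, such that $|u|\le M_7V$ after some time $T$.

Fix $t>T$, and take $Z^*$ stationary on $[T,t]$ with $\xi=s(t)$. The drift of $Z^*-Z$ is $\gamma(s-\xi)+2u-\gamma(Z^*-Z)$, and reflection does not increase $|Z^*-Z|$. Therefore
$$|Z^*(t)-Z(t)|\le\mathrm e^{-\gamma(t-T)}+M_7V\int_0^\infty\mathrm e^{-\gamma t'}(\gamma t'+2)\,dt'=\mathrm e^{-\gamma(t-T)}+\frac{3M_7V}\gamma .$$
Since $e=\mu-\mu^*(s)+Y(s)-r$ and $Y(s)-r\to0$, we obtain $\mathcal E(V)\le3M_7V/\gamma$.

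**Step 2: A pathwise comparison.** Let $J_V(\mathcal K)<E\le\frac14$ and $\varepsilon\in(0,1)$. Apply Proposition 2 with $\mathrm e^{-\gamma H}=\varepsilon$ and $h=\kappa V$, where $\kappa\in(0,\frac12]$ will be chosen below. Take $Z^*$ stationary on $[t_*-H,t_1]$ with $\xi=s(t_0)$, and put
$$\zeta=\xi-s,\qquad W=Z^*-Z+2\zeta .$$
The process $W$ is continuous and of bounded variation, with drift $\gamma(\zeta-W)$. Reflection pushes it upward only when $W\le2\zeta$, and downward only when $W\ge2\zeta$.

On $[t_*-H,t_0]$ we have $\zeta\ge0$. Hence $W\ge-1$ initially, and $dW\ge-\gamma W\,dt$ whenever $W<0$. It follows that $W(t_0)\ge-\varepsilon$.

On $[t_0,t_1]$ we have $\zeta\le h$, so $W$ decreases whenever $W>2h$. Thus
$$W(t_1)\le\max\{W(t_0),2h\}\le W(t_0)+\varepsilon+2h . \tag{12}$$
Let $\mathcal G$ be the event that $0<Z^*<1-2h$ throughout $[t_0,t_1]$. On $\mathcal G$, an upward push requires $Z=1$, and then $W=Z^*-1+2\zeta<0$. Hence $dW\le\gamma h\,dt$ whenever $W>0$, and
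$$W(t_1)\le W(t_0)+\varepsilon+\gamma h\tau\qquad\text{on }\mathcal G. \tag{13}$$
By stationarity, $\mathbb E[W(t_1)-W(t_0)]=2h-\mu(t_1)+\mu(t_0)$. So (12) and (13) give
$$\mu(t_1)-\mu(t_0)\ge2h-\varepsilon-\gamma h\tau-2h\,\mathbb P(\mathcal G^c). \tag{14}$$

**Step 3: Lower bound.** Since $|\alpha_1|\le A$ for $s=\xi$, we have $\int_0^1|(w_\xi^*)'|\,dz\le A/\beta$. Hence $w_\xi^*\le\Pi:=1+A/\beta$. Put
$$X_\pm=A\tau+\sqrt{2\beta}\max_{t_0\le t\le t_1}\big(\pm(B(t)-B(t_0))\big).$$
The event $\mathcal G$ occurs if $X_-<Z^*(t_0)<1-2h-X_+$. The variables $X_\pm$ are independent of $Z^*(t_0)$, so
$$\mathbb P(\mathcal G^c)\le\Pi\Big(2h+2A\tau+4\sqrt{\beta\tau/\pi}\Big).$$
Combining this with (14) and Proposition 2(iv), we get
$$2E+2\varepsilon\ge h-4\Pi h^2+\big(V-(\gamma+4\Pi A)h\big)\tau-8\Pi h\sqrt{\beta\tau/\pi}.$$
Choose $\kappa$, depending only on $A$, $\beta$ and $\gamma$, such that
$$(\gamma+4\Pi A)\kappa\le\tfrac12,\qquad \big(4\Pi+32\Pi^2\beta/\pi\big)\kappa\le\tfrac12 .$$
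The coefficient of $\tau$ is then at least $V/2$. Minimizing over $\tau\ge0$ and using $V\le1$ gives
$$2E+2\varepsilon\ge h-4\Pi h^2-\frac{32\Pi^2\beta h^2}{\pi V}\ge\frac h2 .$$
Letting $\varepsilon\to0$ and $E\downarrow J_V(\mathcal K)$ yields $J_V(\mathcal K)\ge\kappa V/4$. This bound is trivial if $J_V(\mathcal K)\ge\frac14$. Hence $\mathcal E(V)\ge\kappa V/4$ for $V\le1$. $\square$

## References

[1] J. Zheng, G. Zhu, and M. Li. A PDE-based power tracking control of heterogeneous TCL populations. arXiv:2010.10819, 2020.

[2] J. Zheng, G. Laparra, G. Zhu, and M. Li. Aggregate power control of heterogeneous TCL populations governed by Fokker–Planck equations. arXiv:1908.00302, 2019.

[3] Z. Zhang, J. Zheng, and G. Zhu. Power tracking control of heterogeneous populations of TCLs with partially measured states. arXiv:2310.07906, 2023.

[4] R. Malhamé and C.-Y. Chong. Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system. *IEEE Trans. Automat. Control*, 30:854–860, 1985.

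[5] D. S. Callaway. Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy. *Energy Convers. Manag.*, 50:1389–1400, 2009.

[6] K. Lau, R. H. Middleton, and J. H. Braslavsky. Undershoot and settling time tradeoffs for nonminimum phase systems. *IEEE Trans. Automat. Control*, 48:1389–1393, 2003.

[7] A. P. Aguiar, J. P. Hespanha, and P. V. Kokotović. Performance limitations in reference tracking and path following for nonlinear systems. *Automatica*, 44:598–610, 2008.

[8] S. Gopalswamy and J. K. Hedrick. Tracking nonlinear non-minimum phase systems using sliding control. *Int. J. Control*, 57:1141–1158, 1993.

[9] T. Berger. Tracking with prescribed performance for linear non-minimum phase systems. *Automatica*, 115:108909, 2020.

[10] W. Dreyer, R. Huth, A. Mielke, J. Rehberg, and M. Winkler. Global existence for a nonlocal and nonlinear Fokker–Planck equation. *Z. Angew. Math. Phys.*, 66:293–315, 2015.

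[11] V. Calvez, R. J. Hawkins, N. Meunier, and R. Voituriez. Analysis of a non local model for spontaneous cell polarisation. arXiv:1105.4429, 2011.

[12] G. Baker, B. Hambly, and P. Jettkant. Particle systems and McKean–Vlasov dynamics with singular interaction through local times. *Ann. Probab.*, 54:2906–2951, 2026.

[13] N. Meunier and P. Souplet. Convergence, concentration and critical mass phenomena in a model of cell motion with boundary signal production. arXiv:2303.08654, 2023.

[14] B. Andrews and J. Clutterbuck. Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. *J. Differential Equations*, 246:4268–4283, 2009.

[15] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*, 9:163–177, 1979.

[16] M. Zapf, B. Andritsch, L. Fridman, and M. Horn. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863, 2026.
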